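# Distributed recursive identification of multi-input-single-output FIR systems under minimal open-loop excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive identification of a multi-input-single-output (MISO) finite impulse response (FIR) system is considered, where each local estimator measures one input and communicates only through a memoryless adder. A randomized scheme is presented that uses at most two scalar sums per sample. For deterministic inputs and stably filtered martingale noise of bounded variance, it converges almost surely whenever the smallest eigenvalue of the information matrix diverges. Under white Gaussian noise this condition is necessary for every estimator. If, in addition, the largest leverage vanishes and the noise has a bounded moment of order above two, the scheme is asymptotically equivalent to central least squares in mean square. Its total memory is quadratic in the number of parameters. In a finite-state model, memory quadratic in the number of modules is shown to be necessary for comparable rates.

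## 1. Introduction

A dynamic network can be identified one node at a time, which leads to MISO problems with many inputs (Van den Hof et al., 2013). Steentjes, Lazar and Van den Hof (2018) proposed to distribute such a problem over local estimators that exchange scalars with a static fusion center. Their estimator is recursive least squares with a block-diagonal gain matrix. Their main result, Theorem 4.3, states that some tuning of this matrix yields a Lyapunov function, provided that there is no noise and the estimation error is never orthogonal to the regressor. Both the hypothesis and the tuning depend on the unknown error.

The central least squares estimator (LSE) has much stronger guarantees. For deterministic inputs, it is strongly consistent as soon as the smallest eigenvalue of the information matrix diverges (Lai, Robbins and Wei, 1979). Under feedback, it suffices that this eigenvalue also outgrows the logarithm of the largest one (Lai and Wei, 1982).

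Related work falls into two groups. In the first, every node has its own output and estimates the whole parameter vector. Efficiency (Kar et al., 2013) and convergence under weak excitation (Xie et al., 2021) are known there, but the nodes exchange vectors or matrices. The second group reduces the cost of a central recursion. It includes block-diagonal approximations (Hou et al., 2026), averaged gradient methods (Polyak and Juditsky, 1992) and streaming Newton methods (Godichon-Baggioni and Werge, 2023; Godichon-Baggioni et al., 2026). The Newton methods are closest to ours and are efficient at linear cost per sample. These efficiency results assume a fixed data distribution with a positive definite Hessian, so that all eigenvalues of the information matrix grow linearly.

This paper obtains the guarantees of the central LSE in the communication structure of Steentjes et al. (2018), without stationarity or persistent excitation.

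- For deterministic inputs, possibly unbounded, and colored noise of bounded variance, our estimator converges under the minimal eigenvalue condition (Theorem 4.2).
- If the largest leverage also vanishes, which is automatic for bounded inputs, and the noise has a moment of order above two, it has the asymptotic accuracy of the central LSE (Theorem 4.3).
- Under feedback, consistency and equivalence in probability hold under a condition that reduces to that of Lai and Wei for bounded inputs. This requires martingale noise with a moment of order above four, and inputs that do not depend on the randomization (Theorem 4.4).

The estimator differs from the block-diagonal one and stores more. A change is unavoidable: the block-diagonal estimator can fail for every tuning, even when its non-orthogonality hypothesis holds (Proposition 2.5). The need for more memory is addressed in Theorem 4.5.

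## 2. Preliminaries and problem formulation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|x\|_P^2:=x^\top Px$ and $\|x\|_{L^q}:=(\mathrm E\|x\|^q)^{1/q}$. The rows of a vector or matrix that belong to module $i$ are denoted by $[\,\cdot\,]_i$. The letter $C$ denotes constants that do not depend on time.

### 2.1 Concepts from martingale theory

For vector martingale differences $d_l$ and $q\ge2$, the inequalities of Burkholder and Minkowski give
$$\Big\|\sum_l d_l\Big\|_{L^q}^2\le C_q\sum_l\|d_l\|_{L^q}^2. \tag{1}$$

**Theorem 2.1.** *For vectors $z_l$ and random scalars $\zeta_l$, let $Z_j:=I+\sum_{l\le j}z_lz_l^\top$ and $b_j:=\sum_{l\le j}z_l\zeta_l$.*

*(a) (Lai, Robbins and Wei, 1979.) Let the $z_l$ be deterministic with $\lambda_{\min}(Z_j)\to\infty$. If $\sum c_l\zeta_l$ converges almost surely (a.s.) for every deterministic square-summable sequence $c$, then $Z_j^{-1}b_j\to0$ a.s.*

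*(b) (Lai and Wei, 1982, Lemma 1.) Let the $\zeta_l$ be martingale differences with bounded conditional moments of some order above two, and let the $z_l$ be predictable. Then $\|b_j\|^2_{Z_j^{-1}}=O(1+\log\lambda_{\max}(Z_j))$ a.s.*

The term $I$ is obtained from the original statements by prepending the unit vectors as noise-free observations.

### 2.2 Identification set-up and least squares estimator

Consider the system
$$y(t)=\sum_{i=1}^m\varphi_i^\top(t)[\theta^0]_i+v(t)=\varphi^\top(t)\theta^0+v(t),\qquad t\ge1,$$
with $\varphi_i(t):=\operatorname{col}(u_i(t),\dots,u_i(t-n_i+1))$ and $n:=\sum_in_i$. The information matrix is
$$S(k):=I+\sum_{t\le k}\varphi(t)\varphi^\top(t),$$
with smallest eigenvalue $\lambda(k)$ and largest eigenvalue $\Lambda(k)$. The leverages and their maximum are
$$\pi(t,k):=\varphi^\top(t)S^{-1}(k)\varphi(t),\qquad h(k):=\max_{t\le k}\pi(t,k).$$
Note that $h(k)<1$ and $\sum_{t\le k}\pi(t,k)\le n$. For bounded inputs, $h(k)\le C/\lambda(k)$.

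Fix an initial guess $\theta_{\rm in}$ and put $x_0:=\theta_{\rm in}-\theta^0$. The central recursive LSE $\hat\theta_C$ has the error
$$\tilde\theta_C(k):=\hat\theta_C(k)-\theta^0=S^{-1}(k)\Big(x_0+\sum_{t\le k}\varphi(t)v(t)\Big). \tag{2}$$

We work under one of two assumptions.

**Assumption 2.2 (open loop).** The inputs are deterministic, and $v(t)=\sum_{l\ge0}g_le(t-l)$ with $\sum|g_l|<\infty$. The $e(t)$ are martingale differences with $\sup_t\mathrm E|e(t)|^p<\infty$ for some $p\ge2$.

**Assumption 2.3 (feedback).** For some filtration $(\mathcal F_t)$, $\varphi(t)$ is $\mathcal F_{t-1}$-measurable and $v(t)$ is a martingale difference with $\mathrm E[|v(t)|^p\mid\mathcal F_{t-1}]\le C$ for some $p>4$.

Under Assumption 2.2, applying (1) for each lag $l$ gives
$$\Big\|\sum_t a_tv(t)\Big\|_{L^p}^2\le C\sum_t\|a_t\|^2 \tag{3}$$
for deterministic vectors $a_t$. Likewise, Doob's inequality bounds the second moment of $\sup_{k'\ge k}|\sum_{t=k}^{k'}c_tv(t)|$ by $C\sum_{t\ge k}c_t^2$. Hence $v$ and all its deterministic subsequences satisfy the noise condition of Theorem 2.1(a).

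**Lemma 2.4.** *Let $\lambda(k)\to\infty$ and $h(k)\to0$. Then:*

*(a) for each fixed integer $d\ge0$, $S(t+d)\preceq(1+o(1))S(t)$, and hence $S(t+d)\preceq CS(t)$ for all $t\ge0$;*

*(b) $1/\lambda(k)=O(h(k))$;*

*(c) $\sum_{t\le k}c(t)\pi(t,k)\to0$ whenever $c(t)\to0$.*

**Proof.** Part (a) follows from $S(t-1)\succeq(1-h(t))S(t)$. For (b), take $k_0$ with $\lambda(k_0)\ge2$. Then $\operatorname{tr}S^{-1}(k)\le\sum_{t\le k_0}\pi(t,k)\le k_0h(k)$ for $k\ge k_0$. For every $t_0$, the sum in (c) is bounded in modulus by $h(k)\sum_{t\le t_0}|c(t)|+n\sup_{t>t_0}|c(t)|$. ∎

### 2.3 Block-diagonal recursive least squares

The estimator in Theorem 4.3 of Steentjes et al. (2018) is
$$\begin{aligned}
{}[\hat\theta_B(k+1)]_i&=[\hat\theta_B(k)]_i+\alpha_BP_i(k)\varphi_i\,\big(y-\varphi^\top\hat\theta_B(k)\big),\\
P_i^{-1}(k+1)&=P_i^{-1}(k)+\gamma_i^{-2}(k)\varphi_i\varphi_i^\top.
\end{aligned} \tag{4}$$
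Here the signals are evaluated at time $k+1$, and $\alpha_B:=(\sigma^2+\sum_i\varphi_i^\top P_i(k)\varphi_i)^{-1}$ with $\sigma>0$. Their proof shows that large $\gamma_i(k)$ make a quadratic function of $\tilde\theta_B:=\hat\theta_B-\theta^0$ decrease strictly along the trajectory. This does not imply convergence.

**Proposition 2.5.** *Let $m=2$, $n_1=n_2=1$ and $v=0$. Let $u_1,u_2$ be positive with $u_2/u_1$ non-increasing. Suppose that $[\tilde\theta_B(0)]_2=-1$ and $\varphi^\top(1)\tilde\theta_B(0)>0$. Then, for all $P_i(0)>0$ and all sequences $\gamma_i(k)\ne0$,*
$$\varphi^\top(k+1)\tilde\theta_B(k)>0\quad\text{and}\quad[\tilde\theta_B(k)]_2\le-1\qquad\text{for all }k.$$

**Proof.** Let both inequalities hold at time $k$. The gain $\alpha_BP_2u_2$ is positive and the prediction error is negative, so $[\tilde\theta_B(k+1)]_2\le-1$. Moreover,
$$\varphi^\top(k+1)\tilde\theta_B(k+1)=\sigma^2\alpha_B\,\varphi^\top(k+1)\tilde\theta_B(k)>0.$$
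Thus $[\tilde\theta_B(k+1)]_1+\beta[\tilde\theta_B(k+1)]_2>0$ for $\beta=u_2(k+1)/u_1(k+1)$. This remains true when $\beta$ is lowered to $u_2(k+2)/u_1(k+2)$, which completes the induction. ∎

### 2.4 Problem formulation

We keep the structure of Steentjes et al. (2018). Module $\mathcal I_i$ measures $u_i$ and estimates $[\theta^0]_i$. The fusion center $\mathcal B$ measures $y$ and has no memory. It only adds scalars, one from each module, and broadcasts either the sum or its difference from $y$. Scheme (4) needs two sums per sample, one for the prediction and one for $\alpha_B$.

Two questions arise. Can the modules, with no more communication, converge under the same excitation as the central LSE? Can they also attain its accuracy?

## 3. Distributed estimation algorithm

Fix an integer $T\ge2n+3$ and divide time into frames $J_j:=\{(j-1)T+1,\dots,jT\}$, $j\ge1$. Draw $\tau_j$ uniformly from $J_j$. The draws are independent of each other and of the entire data process, including $(\mathcal F_t)$. Put
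$$\psi_j:=\sqrt T\,\varphi(\tau_j),\qquad w(t):=T\,\mathbf 1\{t=\tau_j\}\quad(t\in J_j).$$

A *pilot* estimator applies recursive least squares to the selected samples. With $\Sigma_0=I$ and $\bar\theta_{-1}=\bar\theta_0=\theta_{\rm in}$, it reads
$$\begin{aligned}
\bar\theta_j&=\bar\theta_{j-1}+\alpha_j\Sigma_{j-1}\psi_j\big(\sqrt T\,y(\tau_j)-\psi_j^\top\bar\theta_{j-1}\big),\\
\Sigma_j^{-1}&=\Sigma_{j-1}^{-1}+\psi_j\psi_j^\top,\qquad\alpha_j:=(1+\psi_j^\top\Sigma_{j-1}\psi_j)^{-1}.
\end{aligned} \tag{5}$$
The remaining samples enter through their prediction errors:
$$\varepsilon(t):=y(t)-\varphi^\top(t)\bar\theta_{j-2}\quad(t\in J_j),\qquad r_j:=\sum_{t\le jT}(1-w(t))\varphi(t)\varepsilon(t). \tag{6}$$
The pilot is corrected unless the correction is too large:
$$\hat\theta_j:=\begin{cases}\bar\theta_j+\Sigma_jr_j,&\text{if }(r_j^\top\Sigma_jr_j)^2\operatorname{tr}\Sigma_j\le1,\\ \bar\theta_j,&\text{otherwise.}\end{cases} \tag{7}$$
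The distributed estimate at time $k$ is $\hat\theta_D(k):=\hat\theta_j$ with $j=\max(\lfloor k/T\rfloor-1,0)$.

To distribute (5)–(7), write $\Sigma_j=L_jL_j^\top$ with $L_0=I$, and let $\mathcal I_i$ hold the rows $[L_j]_i$. At every sample, $\mathcal B$ adds the local predictions and returns $\varepsilon(t)$, from which $\mathcal I_i$ accumulates $[r_j]_i$. During frame $j+1$, at most one further sum per sample is used for the following steps.

(i) With $n+1$ sums, the modules obtain
$$f:=\sum_i[L_{j-1}]_i^\top[\psi_j]_i,\qquad d:=\sum_i[\psi_j]_i^\top[\bar\theta_{j-1}-\bar\theta_{j-2}]_i.$$

(ii) Each module computes $\alpha_j=(1+\|f\|^2)^{-1}$ and
$$\begin{aligned}
{}[\bar\theta_j]_i&=[\bar\theta_{j-1}]_i+\alpha_j[L_{j-1}]_if\,\big(\sqrt T\varepsilon(\tau_j)-d\big),\\
[L_j]_i&=[L_{j-1}]_i-\frac{\alpha_j}{1+\sqrt{\alpha_j}}\big([L_{j-1}]_if\big)f^\top .
\end{aligned}$$

(iii) With $n+1$ sums, the modules obtain $c:=\sum_i[L_j]_i^\top[r_j]_i$ and $\operatorname{tr}\Sigma_j=\sum_i\|[L_j]_i\|_F^2$. They evaluate (7) using $r_j^\top\Sigma_jr_j=\|c\|^2$ and $[\Sigma_jr_j]_i=[L_j]_ic$.

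(iv) Module $\mathcal I_1$ draws $\tau_{j+2}$ and announces it with one sum. The indices $\tau_1,\tau_2$ are drawn at initialization.

Step (ii) reproduces (5) because $\big(I-\frac{\alpha_j}{1+\sqrt{\alpha_j}}ff^\top\big)^2=I-\alpha_jff^\top$.

**Remark 3.1.** The scheme uses at most two sums per sample and $1+(2n+3)/T$ on average, which is arbitrarily close to one for large $T$. Module $\mathcal I_i$ performs $O(n_i)$ operations per sample on average and stores $O(n_in)$ numbers. For (4), both figures are $O(n_i^2)$. The estimate lags the data by fewer than $2T$ samples, and the results below account for this lag.

**Remark 3.2.** Step (ii) is Potter's square-root update (Bierman, 1977). Updating the Hessian on a random fraction of order $1/n$ of the samples, with batched gradients, appears in Godichon-Baggioni and Werge (2023). Correcting a subsample estimate by a full-data gradient is known for stored data (Pilanci and Wainwright, 2016; Su and Wang, 2024). Our contribution is their combination in (5)–(7) and its analysis for general inputs.

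## 4. Convergence analysis

### 4.1 Estimator error dynamics

Let $x_j:=\bar\theta_j-\theta^0$ and $S_j:=S(jT)$, with $S_{-1}:=I$. Sums over $t$ without limits run from $1$ to $jT$. By (5),
$$\Sigma_j^{-1}=I+\sum_tw(t)\varphi(t)\varphi^\top(t)\preceq TS_j,\qquad x_j=\Sigma_j\Big(x_0+\sum_tw(t)\varphi(t)v(t)\Big). \tag{8}$$
Without noise, the pilot error obeys
$$x_j=\Sigma_j\Sigma_{j-1}^{-1}x_{j-1}. \tag{9}$$
Since $\|\Sigma_jr_j\|^2\le(\operatorname{tr}\Sigma_j)\,r_j^\top\Sigma_jr_j$, the test in (7) ensures that
$$\|\hat\theta_j-\bar\theta_j\|^2\le(\operatorname{tr}\Sigma_j)^{1/2}. \tag{10}$$

The selected and the full information are compared through
$$M_j:=S_j^{-1/2}\Sigma_j^{-1}S_j^{-1/2},\qquad\kappa_j:=\|M_j^{-1}\|.$$
The next lemma is the key step. It requires no relation between $\lambda(k)$ and $\Lambda(k)$.

**Lemma 4.1.** *Let the inputs be deterministic with $\lambda(k)\to\infty$.*

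*(a) $\Sigma_j\to0$ a.s.*

*(b) If also $h(k)\to0$, then $\sup_j\mathrm E\,\kappa_j^q<\infty$ for every $q\ge1$.*

**Proof.** See Appendix A.

### 4.2 Convergence

**Theorem 4.2.** *For any deterministic inputs, the following statements are equivalent.*

1. *$\lambda(k)\to\infty$.*
2. *With probability one, the origin of the noise-free error system (9) is globally asymptotically stable.*
3. *For every $\theta^0$ and every noise satisfying Assumption 2.2, $\hat\theta_D(k)\to\theta^0$ a.s. and in mean square.*
4. *For white Gaussian noise of some positive variance, there is an estimator, possibly central, that converges in probability to $\theta^0$ for every $\theta^0$.*

**Proof.** Let $W(\xi,j):=\xi^\top\Sigma_j^{-1}\xi\ge\|\xi\|^2$. Along (9), the matrix inversion lemma gives
$$W(x_j,j)-W(x_{j-1},j-1)=-\alpha_j(\psi_j^\top x_{j-1})^2\le0,$$
so the origin is stable for all inputs. The solution starting at time $j_0$ is $x_j=\Sigma_j\Sigma_{j_0}^{-1}x_{j_0}$. Hence 1 implies 2 by Lemma 4.1(a).

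To show that 1 implies 3, condition on a sequence $\tau=(\tau_j)$ for which $\Sigma_j\to0$. The vectors $\psi_j$ are then deterministic, and the law of the noise is unchanged. Theorem 2.1(a), with $z_l=\psi_l$ and $\zeta_l=\sqrt Tv(\tau_l)$, gives $x_j\to0$ a.s. By (3), (8) and $\Sigma_j\preceq I$,
$$\mathrm E[\|x_j\|^2\mid\tau]\le2\|\Sigma_jx_0\|^2+C\sum_{l\le j}\|\Sigma_j\psi_l\|^2\le C\operatorname{tr}\Sigma_j,$$
where $C$ does not depend on $\tau$. As $\operatorname{tr}\Sigma_j\le n$, dominated convergence yields $\mathrm E\|x_j\|^2\to0$. Inequality (10) transfers both conclusions to $\hat\theta_j$.

Clearly 3 implies 4. Finally, suppose that $\lambda(k)\le c$ for all $k$. The sets $\{z:\|z\|=1,\ z^\top S(k)z\le c\}$ are nonempty, compact and nested, so they have a common point $z$. By (8),
$$z^\top\Sigma_jz\ge(z^\top\Sigma_j^{-1}z)^{-1}\ge1/(Tc),$$
so 2 fails. Moreover, $\sum_{t\ge1}(\varphi^\top(t)z)^2<\infty$. Under white Gaussian noise, the laws of the output sequence for $\theta^0$ and $\theta^0+z$ are therefore equivalent, by Kakutani's theorem. No estimator has different limits in probability under equivalent laws, so 4 fails. ∎

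Statement 3 includes the noise-free case and implies asymptotic unbiasedness.

### 4.3 Equivalence to the central estimator

In the norm $\|\cdot\|_{S(k)}$, the error of the central LSE under white noise is of order one. The next theorem shows that the effect of distribution vanishes in this norm. Its extra hypothesis, $h(k)\to0$, is the classical condition for asymptotic normality of least squares (Huber, 1973).

**Theorem 4.3.** *Let Assumption 2.2 hold with $p>2$, and let $\lambda(k)\to\infty$ and $h(k)\to0$. Then*
$$\mathrm E\,\|\hat\theta_D(k)-\hat\theta_C(k)\|^2_{S(k)}\to0. \tag{11}$$
*If $p>6$, this expectation is $O(\rho(k))$, where*
$$\rho(k):=h(k)+\sum_{t\le k}h(t)\pi(t,k).$$
*For any $p>2$, if $v=e$ has constant variance $\sigma^2$, then*
$$S^{1/2}(k)\,\mathrm E\big[(\hat\theta_D(k)-\theta^0)(\hat\theta_D(k)-\theta^0)^\top\big]\,S^{1/2}(k)\to\sigma^2I. \tag{12}$$

For Gaussian noise, (12) means that the Cramér–Rao bound is attained asymptotically in every direction.

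**Proof.** *Step 1: pathwise bounds.* For $t\in J_l$, put $\delta(t):=\varphi^\top(t)x_{l-2}$, so that $\varepsilon=v-\delta$. Define
$$\begin{aligned}
R_j&:=S_j^{-1/2}\sum_t(w(t)-1)\varphi(t)\delta(t),&X_j&:=\|\tilde\theta_C(jT)\|_{S_j},\\
N_j&:=S_j^{-1/2}\sum_t(w(t)-1)\varphi(t)v(t),&Y_j&:=\|R_j-N_j\|.
\end{aligned}$$
Then $r_j=S_j^{1/2}(R_j-N_j)$. When $r_j$ is added to $\Sigma_j^{-1}x_j$, the weights on the noise cancel, and (2) and (8) give
$$\Sigma_j^{-1}(x_j+\Sigma_jr_j)=S_j\tilde\theta_C(jT)+S_j^{1/2}R_j.$$
Equivalently,
$$S_j^{1/2}\big(\bar\theta_j+\Sigma_jr_j-\hat\theta_C(jT)\big)=M_j^{-1}\big(R_j-(M_j-I)S_j^{1/2}\tilde\theta_C(jT)\big).$$
We also have $\|\Sigma_jr_j\|_{S_j}\le\kappa_jY_j$, $r_j^\top\Sigma_jr_j\le\kappa_jY_j^2$ and $\operatorname{tr}\Sigma_j\le n\kappa_j/\lambda(jT)$. Taking the test in (7) into account,
$$\|\hat\theta_j-\hat\theta_C(jT)\|_{S_j}\le\kappa_j\Big(\|R_j\|+\|M_j-I\|X_j+Y_j\mathbf 1\{n\kappa_j^3Y_j^4>\lambda(jT)\}\Big). \tag{13}$$
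By Lemma 2.4(a) and the Cauchy–Schwarz inequality,
$$\delta^2(t)\le Ch(t)\|x_{l-2}\|^2_{S_{l-2}},\qquad t\in J_l. \tag{14}$$
For $jT\le k<(j+2)T$, equation (2) gives
$$\hat\theta_C(k)-\hat\theta_C(jT)=S^{-1}(k)\sum_{t=jT+1}^k\varphi(t)\big(v(t)-\varphi^\top(t)\tilde\theta_C(jT)\big),$$
and therefore
$$\|\hat\theta_C(k)-\hat\theta_C(jT)\|_{S(k)}\le\sqrt{h(k)}\sum_{t=jT+1}^k|v(t)|+Ch(k)X_j. \tag{15}$$

*Step 2: the random selection.* Let $\mathcal G_l$ be generated by the entire data process and $\tau_1,\dots,\tau_l$. Suppose that $z(t)$ is $\mathcal G_{l-1}$-measurable for $t\in J_l$. Then the frame sums
$$\sum_{t\in J_l}(w(t)-1)z(t)=Tz(\tau_l)-\sum_{t\in J_l}z(t)$$
have conditional mean zero and conditional second moment at most $T\sum_{t\in J_l}\|z(t)\|^2$. By (1) and $|w-1|\le T$,
$$\Big\|\sum_t(w(t)-1)z(t)\Big\|_{L^q}^2\le C\sum_t\|z(t)\|^2_{L^q},\qquad q\ge2. \tag{16}$$
This also holds conditionally on $\mathcal G_0$. The choice $z(t)=S_j^{-1/2}\varphi(t)\varphi^\top(t)S_j^{-1/2}$ has Frobenius norm $\pi(t,jT)$, and $\sum_t\pi^2(t,jT)\le nh(jT)$. Hence
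$$\mathrm E[\|M_j-I\|^q\mid\mathcal G_0]\le Ch(jT)^{q/2}. \tag{17}$$

*Step 3: moments.* By (2) and (3), $X_j$ is bounded in $L^p$. By (8),
$$\|x_j\|_{S_j}\le\kappa_j\Big\|S_j^{-1/2}\Big(x_0+\sum_tw(t)\varphi(t)v(t)\Big)\Big\|.$$
Given $\tau$, the last factor has $L^p$ norm at most $C$, by (3) and $w\le T$. Lemma 4.1(b) then shows that $\|x_j\|_{S_j}$ is bounded in $L^p$. Thus $\|\delta(t)\|^2_{L^p}\le Ch(t)$ by (14), and (16) yields
$$\|R_j\|^2_{L^p}\le C\rho(jT),\qquad\|N_j\|_{L^p}\le C,\qquad\|Y_j\|_{L^p}\le C.$$

Since $p>2$, Hölder's inequality, Lemma 4.1(b) and (17) bound the second moments of the first two terms of (13) by $C\rho(jT)$. For the third term, choose $s\in(0,1]$ with $2+4s<p$. Its second moment is at most
$$\Big(\frac{n}{\lambda(jT)}\Big)^s\,\mathrm E\big[\kappa_j^{2+3s}Y_j^{2+4s}\big]=O\big(h(jT)^s\big),$$
by Hölder's inequality and Lemma 2.4(b).

Now let $j=\lfloor k/T\rfloor-1$. Lemma 2.4(a) gives $S(k)\preceq CS_j$, and hence $h(jT)\le Ch(k)$ and $\rho(jT)\le C\rho(k)$. Together with (15), the expectation in (11) is $O(\rho(k)+h(k)^s)$. This tends to zero by Lemma 2.4(c). If $p>6$, take $s=1$.

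For white noise, the matrix in (12) with $\hat\theta_C$ in place of $\hat\theta_D$ equals
$$\sigma^2I+S^{-1/2}(k)(x_0x_0^\top-\sigma^2I)S^{-1/2}(k),$$
which tends to $\sigma^2I$. Thus (12) follows from (11). ∎

In a network, the inputs may depend on past outputs. This case is covered next.

**Theorem 4.4.** *Let Assumption 2.3 hold, and let $\lambda(k)\to\infty$ and $h(k)\log\Lambda(k)\to0$ a.s. Then $\hat\theta_D(k)\to\theta^0$ a.s., and $\|\hat\theta_D(k)-\hat\theta_C(k)\|_{S(k)}\to0$ in probability.*

**Proof.** See Appendix B.

For bounded inputs, $h$ and $1/\lambda$ are of the same order by Lemma 2.4(b). The hypothesis is then exactly the condition $\lambda\to\infty$, $\log\Lambda=o(\lambda)$ of Lai and Wei (1982). Since $\tau$ must be independent of the data, controllers that use $\hat\theta_D$ itself are not covered.

### 4.4 Memory requirement

A *finite-state estimator of exponent $b\ge0$* has the form
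$$s(k)=F_k(s(k-1),\varphi(k),y(k),\omega),\qquad\hat\theta(k)=G_k(s(k),\omega).$$
Here $F_k,G_k$ are measurable, $s(0)$ is fixed, $\omega$ is an independent random seed of any size, and $s(k)$ takes at most $K(k):=Ck^b$ values. Such an estimator sees all signals, but stores only $b\log_2k+O(1)$ bits.

**Theorem 4.5.** *Let $m\ge2$ and $a>0$, and fix any law for the noise, possibly $v=0$. Suppose that a finite-state estimator of exponent $b$ satisfies*
$$\lambda(k)^a\|\hat\theta(k)-\theta^0\|\to0\quad\text{in probability}$$
*for every $\theta^0$ and all deterministic inputs with values in $[0,1]$ and $\lambda(k)\to\infty$. Then*
$$b\ge a\,\lfloor(m+1)^2/4\rfloor .$$

**Proof.** See Appendix C.

**Remark 4.6.** Under the noise assumption of Theorem 4.3, $\hat\theta_D$ has this rate for every $a<1/2$. For bounded orders $n_i$, it stores $O(m^2)$ numbers in total. A scheme that stores $O(m)$ numbers of $O(\log k)$ bits each can only reach $a=O(1/m)$. Theorem 4.5 concerns rates, not mere consistency. It also counts bits, whereas Theorems 4.2–4.4 assume exact arithmetic.

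Quadratic memory bounds for finite regression problems are due to Clarkson and Woodruff (2009), Dagan et al. (2019) and Sharan et al. (2019). We borrow from Dagan et al. the idea of splitting the equations into two halves. Here, however, $\theta^0$ stays fixed along one infinite experiment.

## 5. Example

Let $m=2$, $n_1=n_2=1$ and $T=7$. Take a ramp $u_1(t)=t$, a step $u_2(t)=1$, white Gaussian noise of variance $\sigma^2$, and the initial error $(2,-1)$.

For any deterministic tuning $\gamma_i(k)$, the mean error of (4) follows the noise-free recursion. By Proposition 2.5, the bias in the second parameter has modulus at least one for all $k$.

With $Q_k:=\operatorname{diag}(k^{3/2},k^{1/2})$, we have
$$Q_kS^{-1}(k)Q_k\to\begin{pmatrix}12&-6\\-6&4\end{pmatrix}.$$
Hence $\lambda(k)\sim k/4$ and $h(k)=O(1/k)$. By Theorem 4.3, the two components of $\hat\theta_D(k)$ have mean square errors asymptotic to $12\sigma^2/k^3$ and $4\sigma^2/k$, as for the central LSE. The expectation in (11) is $O(\log k/k)$.

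The same contrast occurs for the bounded inputs $u_1(t)=1$ and $u_2(t)=t^{-1/4}$, for which $\lambda(k)\sim\frac29\sqrt k$.

## 6. Conclusions

We have given a distributed estimator for MISO FIR systems that uses a memoryless fusion center and at most two scalar sums per sample. In open loop, it is consistent under the weakest excitation that permits consistent estimation in Gaussian noise. With vanishing leverage and a noise moment of order above two, it also has the asymptotic accuracy of the central LSE. The price is quadratic total memory, which finite-state estimators cannot avoid at such rates. All results are asymptotic in time for fixed $n$ and $T$, and the dependence of the transient on $n$ has not been optimized.

## Appendix A. Proof of Lemma 4.1

Fix $z\in\mathbb R^n$ and put $a_l:=z^\top(S_l-S_{l-1})z$. With probability at least $1/T$, the index $\tau_l$ selects the largest term of $a_l$, in which case $(\psi_l^\top z)^2\ge a_l$. Since $1-e^{-x}\ge\frac12\min(1,x)$ for $x\ge0$, we have for every $\epsilon>0$
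$$\mathrm E\exp\big(-(\psi_l^\top z)^2/\epsilon\big)\le\exp\Big(-\frac{\min(1,a_l/\epsilon)}{2T}\Big). \tag{18}$$

*(a)* If $z\neq0$, then $\sum a_l=\infty$, so $\sum\min(1,a_l)=\infty$. By (18) and independence, $\mathrm E\exp(-\sum_l(\psi_l^\top z)^2)=0$. Thus each fixed $z\ne0$ lies a.s. outside the random subspace
$$\mathcal N:=\Big\{z:\sum_l(\psi_l^\top z)^2<\infty\Big\}.$$

Let $\Sigma_\infty$ be the decreasing limit of $\Sigma_j$. The inequality $z^\top\Sigma_j^{-1}z\le c$ is equivalent to $zz^\top\preceq c\Sigma_j$. Hence $z\in\mathcal N$ if and only if $zz^\top\preceq c\Sigma_\infty$ for some $c$, so $\mathcal N$ is the range of $\Sigma_\infty$.

The orthogonal projector onto $\mathcal N$ is therefore a measurable function of $\tau$. It does not change when finitely many $\tau_l$ are changed. By Kolmogorov's zero–one law, $\mathcal N$ equals a deterministic subspace a.s. By the first paragraph this subspace is $\{0\}$, so $\Sigma_\infty=0$ a.s.

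*(b)* Fix $q$ and choose $\eta>0$ so small that $\beta:=1/(2T\eta)>q+n/2$. By Lemma 2.4(a), there is $l_0$ with $S_l\preceq(1+\eta)S_{l-1}$ for $l>l_0$. For $j\le l_0$ we have $\kappa_j\le\|S_{l_0}\|$, so let $j>l_0$.

Take $z$ with $z^\top S_jz=1$, put $s_l:=z^\top S_lz$, and let $\epsilon\in(0,1]$. We claim that
$$\mathrm P(z^\top\Sigma_j^{-1}z\le\epsilon)\le C\epsilon^\beta, \tag{19}$$
with $C$ independent of $j$, $z$ and $\epsilon$.

If $\|z\|^2>\epsilon$, the event is empty. Otherwise $s_{l_0}\le\|S_{l_0}\|\epsilon$. For $l>l_0$ we have $a_l\le\eta s_{l-1}$, so
$$\min\Big(1,\frac{a_l}\epsilon\Big)\ge\frac{a_l}{\epsilon+\eta s_{l-1}}\ge\frac1\eta\log\frac{\epsilon+\eta s_l}{\epsilon+\eta s_{l-1}}.$$
The logarithms telescope. By Markov's inequality and (18), the probability in (19) is at most
$$\mathrm E\exp\Big(1-\sum_{l=l_0+1}^j\frac{(\psi_l^\top z)^2}{\epsilon}\Big)\le3\Big(\frac{\epsilon+\eta s_{l_0}}{\epsilon+\eta}\Big)^\beta\le C\epsilon^\beta,$$
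which proves the claim.

We finish with a standard covering argument. The unit sphere has a net of mesh $\sqrt{\epsilon/(4T)}$ with at most $C\epsilon^{-n/2}$ points. Since $M_j\preceq TI$, the event $\lambda_{\min}(M_j)\le\epsilon/4$ forces $\|M_j^{1/2}\xi\|\le\sqrt\epsilon$ for some point $\xi$ of the net. Applying (19) to each $z=S_j^{-1/2}\xi$ gives
$$\mathrm P(\kappa_j\ge4/\epsilon)\le C\epsilon^{\beta-n/2}.$$
As $\beta-n/2>q$, the moments $\mathrm E\kappa_j^q$ are bounded. ∎

## Appendix B. Proof of Theorem 4.4

Lemma 2.4 and (13)–(15) hold pathwise, with a.s. finite constants. The conditional statements of Step 2 in the proof of Theorem 4.3 also remain valid.

*Bound on $\kappa_j$.* Let $j_\nu$ be the first $j$ with $\det S_j\ge2^\nu$. Then $\nu\le n\log_2\Lambda(j_\nu T)$, so $h(j_\nu T)=o(1/\nu)$. Apply (17) with $q=4$ and the Borel–Cantelli lemma, both conditionally on the data. This gives $M_{j_\nu}\succeq I/2$ for all large $\nu$, a.s.

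If $2^\nu\le\det S_j<2^{\nu+1}$, the eigenvalues of $S_{j_\nu}^{-1}S_j$ are at least one and their product is below two. Hence, for large $\nu$,
$$\Sigma_j^{-1}\succeq\Sigma_{j_\nu}^{-1}\succeq S_{j_\nu}/2\succeq S_j/4.$$
Thus $\kappa_j\le4$ eventually and $\Sigma_j\to0$, a.s.

*Consistency.* Given $\tau$, the $v(\tau_j)$ are martingale differences for the filtration $(\mathcal F_{\tau_{j+1}-1})_j$, and the $\psi_j$ are predictable. Apply Theorem 2.1(b) to the selected samples and to all samples. With the bound on $\kappa_j$, this gives
$$\|x_j\|_{S_j}^2+X_j^2=O(\log\Lambda(jT))\quad\text{a.s.} \tag{20}$$
By Lemma 2.4(b), $\|x_j\|^2=O(h(jT)\log\Lambda(jT))\to0$. Consistency follows from (10).

*The first two terms of (13).* By (14) and (20), $\delta(t)\to0$ a.s. The conditional second moments of the frame sums in $R_j$ add up to at most
$$V_j:=T\sum_t\delta^2(t)\pi(t,jT),$$
and $V_j\to0$ a.s. by Lemma 2.4(c). Stop the martingale before the accumulated conditional second moments exceed $\eta$. Chebyshev's inequality then yields
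$$\mathrm P(\|R_j\|>\epsilon)\le\eta/\epsilon^2+\mathrm P(V_j>\eta)$$
for all $\epsilon,\eta>0$. So $R_j\to0$ in probability. Also, $\mathrm E[\|M_j-I\|^2X_j^2\mid\mathcal G_0]\to0$ a.s., by (17) and (20). Both terms therefore vanish in probability.

*The third term of (13).* We have $\mathrm E[\|N_j\|^2\mid\mathcal G_0]\le T\sum_tv^2(t)\pi(t,jT)$. Put
$$\zeta_t:=v^2(t)-\mathrm E[v^2(t)\mid\mathcal F_{t-1}],\qquad z_t:=\varphi(t)\otimes\varphi(t).$$
Theorem 2.1(b) applies because $p>4$, and the largest eigenvalue of $Z:=I+\sum_tz_tz_t^\top$ is at most $1+n^2\Lambda^2(jT)$. Since $\pi(t,jT)=z_t^\top\operatorname{vec}S_j^{-1}$, the Cauchy–Schwarz inequality in the metric $Z$ gives
$$\Big(\sum_t\zeta_t\pi(t,jT)\Big)^2\le\Big(\|S_j^{-1}\|_F^2+\sum_t\pi^2(t,jT)\Big)\,O(\log\Lambda(jT)).$$
The first factor on the right is $O(h(jT))$, so the product tends to zero. Hence $\sum_tv^2(t)\pi(t,jT)=O(1)$ a.s., and $Y_j$ is bounded in probability. Since $\lambda\to\infty$, the indicator in (13) is zero with probability tending to one.

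Finally, the right-hand side of (15) tends to zero in probability, by (20) and $\sup_t\mathrm Ev^2(t)<\infty$. Lemma 2.4(a) completes the proof. ∎

## Appendix C. Proof of Theorem 4.5

Put $m_1:=\lceil m/2\rceil$, $m_2:=m-m_1$ and $D:=m_1(m_2+1)=\lfloor(m+1)^2/4\rfloor$. Suppose that $b<aD$.

*The inputs.* Start from zero past inputs. An *impulse* $\beta\in[0,1]^m$ is the input vector $\beta$ followed by $\max_in_i-1$ zero samples. After a succession of impulses, $S-I$ is block diagonal when its coordinates are grouped by lag. The blocks are principal submatrices of $\sum\beta\beta^\top$, so $\lambda\ge\lambda_{\min}(\sum\beta\beta^\top)$.

Stage $j$ of the experiment ends at time $k_j$ and depends on a matrix $A_j\in[0,1]^{m_1\times m_2}$. Its first part applies each row of $(I_{m_1}\ \ A_j)$ as an impulse $\ell_j$ times. Its second part does the same with the rows of $(0\ \ I_{m_2})$. The positive integers $\ell_j\ge k_{j-1}$ are chosen below. We have
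$$k_j\le C\ell_j,\qquad\lambda(k_j)\ge\ell_j/(1+m)^2.$$

*Reduction to one stage.* Let the lag-zero coefficients of $\theta^0$ be $(\zeta,\xi)\in[0,1]^{m_1}\times[0,1]^{m_2}$, and let all other coefficients vanish. Draw $\zeta$, $\xi$ and all $A_j$ independently and uniformly. Put $\epsilon_j:=\ell_j^{-a}$. By the hypothesis and dominated convergence, the event $\|\hat\theta(k_j)-\theta^0\|\le\epsilon_j$ has probability at least $1/2$ for large $j$.

By Fubini's theorem, we can fix the noise, the seed and $A_1,\dots,A_{j-1}$ so that this remains true. For some state $s'$, this event and $s(k_{j-1})=s'$ then occur together with probability at least $1/(2K(k_{j-1}))$.

Run stage $j$ from $s'$, and write $A:=A_j$ and $z:=\zeta+A\xi$. The state after the first part is a function $\bar s(A,z)$. The estimate of $\zeta$ after the second part is a function $\Gamma(\bar s(A,z),\xi)$. Let $\mathcal D:=[0,1]^{m_1\times m_2}\times[0,m]^{m_1}$. The substitution $\zeta\mapsto z$ preserves volume. Hence the set of $(A,z,\xi)\in\mathcal D\times[0,1]^{m_2}$ with
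$$\|\Gamma(\bar s(A,z),\xi)-(z-A\xi)\|_\infty\le\epsilon_j \tag{21}$$
has volume at least $1/(2K(k_{j-1}))$.

*Volume count.* Let $\mathcal T$ consist of the tuples $(A,z,\xi_0,\dots,\xi_{m_2})$ such that every $(A,z,\xi_l)$ lies in this set. By Hölder's inequality,
$$\operatorname{vol}\mathcal T\ge\mu_j:=(\operatorname{vol}\mathcal D)^{-m_2}\,(2K(k_{j-1}))^{-m_2-1}.$$
Let $\Xi$ be the square matrix with columns $\operatorname{col}(1,\xi_l)$. The set $\{\det\Xi=0\}$ is null. So there is $\eta_j>0$, depending only on $m$ and $\mu_j$, such that the part of $\mathcal T$ with $|\det\Xi|>\eta_j$ has volume at least $\mu_j/2$.

For fixed $\Xi$, the linear map $(z,A)\mapsto(z-A\xi_l)_l$ on $\mathbb R^D$ has determinant of modulus $|\det\Xi|^{m_1}$. For each of the at most $K(k_j)$ values of $\bar s$, condition (21) confines the image to a cube of side $2\epsilon_j$. Therefore
$$\mu_j/2\le K(k_j)(2\epsilon_j)^D\eta_j^{-m_1}\le C\,\eta_j^{-m_1}\ell_j^{\,b-aD}.$$
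The numbers $\mu_j$ and $\eta_j$ are determined by $k_{j-1}$. Since $b<aD$, the $\ell_j$ can be chosen recursively so large that this inequality fails for every $j\ge2$. This contradiction proves the theorem. ∎
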